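\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Iterative Data-Consistent Inversion with Infinitely Many Constraints and Inexact Updates: Sharp Conditions for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating a probability measure on model parameters to several observed distributions leads to a system of push-forward constraints. Iterative Data-Consistent Inversion (DCI), a form of iterative proportional fitting, enforces these constraints one at a time. Its convergence theory covers a fixed finite list of constraints, visited cyclically with exact updates, under extra assumptions on the iterates. We allow the list to grow without bound, the order within an epoch to be arbitrary, and the updates to be inexact. We prove convergence to the I-projection, in Kullback--Leibler (KL) divergence and total variation, under three conditions: some solution has finite KL divergence from the initial measure; the epoch lengths are bounded by a nondecreasing sequence $k_n$ with $\sum 1/(nk_n)=\infty$; and each update removes a fixed fraction of the mismatch in its constraint, up to a summable error. Counterexamples show that the divergence, the growth condition and the summability condition are each sharp. In particular, cycling through the first $\lceil\log^a(n+1)\rceil$ constraints in epoch $n$ is guaranteed to converge if and only if $a\le1$. We also prove convergence of a greedy variant for arbitrary families of constraints, and give an exact criterion, free of entropy assumptions, for finitely many constraints to be met on average.
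\end{abstract}

\section{Introduction}

In many uncertainty quantification problems, the variability in measured outputs comes from variability in the model parameters. One then seeks a probability measure on the parameter space that reproduces the observed distribution of each quantity of interest (QoI). When the QoI are observed in separate experiments, each experiment supplies its own push-forward constraint. Jiang, Butler, Wildey, Kutta and Wang~\cite{JBW} call this the generalized stochastic inverse problem (GSIP). They solve it by applying the Data-Consistent Inversion (DCI) update of~\cite{BJW} to $k$ constraints in cyclic order.

Their main result~\cite[Theorem 5.1]{JBW} states that the iterates converge to the information projection (I-projection) of the initial measure onto the solution set. It assumes that some solution has finite KL divergence from the initial measure. It also assumes that the joint push-forwards $Q^m$ of the iterates satisfy the entropy-consistency condition
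\begin{equation}\label{eq:old}
\liminf_{n\to\infty}\Big[KL(Q^{kn}\|Q^0)-\sum_{m=1}^{kn}KL(Q^m\|Q^{m-1})\Big]\le0 .
\end{equation}
This condition is hard to check. Moreover, the theorem does not apply when new datasets keep arriving, when densities are only estimated, or when the next constraint is selected adaptively. The last two situations are proposed in~\cite{JBW} for future study.

This paper makes four contributions.
\begin{enumerate}
\item \textbf{Growing Lists of Constraints and Inexact Updates:} Theorem~\ref{thm:main} proves convergence for countably many constraints, in any order within epochs whose lengths may grow logarithmically. Updates may be damped or may carry square-summable errors in the logarithm of the density ratio. The limit is still the exact I-projection, and no condition like~\eqref{eq:old} is needed.
\item \textbf{Necessary and Sufficient Conditions:} Theorem~\ref{thm:sharp} determines exactly which divergences, bounds on epoch lengths and error tolerances guarantee KL convergence. For example, the natural schedule $1;\,1,2;\,1,2,3;\dots$ can fail even with exact updates.
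\item \textbf{Greedy Selection:} Theorem~\ref{thm:greedy} covers any family of constraints, countable or not, with no epoch structure. It selects a nearly most violated constraint at each step and caps the density ratio.
\item \textbf{Data Consistency without Finite Entropy:} Proposition~\ref{prop:mean} shows that, for finitely many constraints, the average residual vanishes if and only if the GSIP has approximate solutions of every accuracy.
\end{enumerate}

Iterative DCI is the iterative proportional fitting procedure for push-forward constraints, so these results belong to a long line of work. Csisz\'ar~\cite{Csi} proved convergence on finite spaces, and R\"uschendorf~\cite{Rus} treated two marginals under regularity conditions. For two marginals and an initial measure proportional to $e^{-c}\mu_1\otimes\mu_2$, Nutz and Wiesel~\cite{NW} require an exponential moment of $c$. Brannan and Gerolin~\cite{BG} recently reduced this to integrability, for costs with an integrable separable lower bound. Di Marino and Gerolin~\cite{DG} treat several marginals with bounded cost, and Bhattacharya~\cite{Bha} studies a corrected iteration for convex constraints. Damped and inexact iterations for entropic barycenters appear in~\cite{CV}. Besides~\cite{JBW}, the closest result is that of Shi and Estep~\cite[Theorem 2.2]{SE}. It concerns finitely many exact cyclic updates, and replaces~\eqref{eq:old} by a uniform bound on the density ratios together with uniform integrability of their accumulated logarithms.

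There is a parallel theory in Hilbert space. Sakai~\cite{Sak} proved norm convergence of products of finitely many orthogonal projections when the epoch lengths are bounded, while unrestricted orders can diverge~\cite{Pas,KM}. Infinite families are considered in~\cite{HD,EM}. We borrow from Boyle and Dykstra~\cite{BD} and Jones~\cite{Jon} the idea of choosing times at which the current step, multiplied by the total distance traveled, is small. To use it for unbounded density ratios, we work with the pointwise minimum of the densities in an epoch.

Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:steps} collects facts about reweighting. Section~\ref{sec:growing} introduces growing lists of constraints. The convergence theorems are in Section~\ref{sec:main}, the counterexamples in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:end}.

\section{Iterative DCI: Setting, Notation, and Terminology}\label{sec:setting}

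Let $\Lambda$ be a measurable space with an initial probability measure $P^0$. For each $i$ in a nonempty index set $I$, let $\phi_i:\Lambda\to\mathcal D_i$ be a measurable QoI map and let $\mu_i=P_{\text{obs},i}$ be a probability measure on $\mathcal D_i$. The solution set of the GSIP is the set of probability measures
\[
\p=\{P\ll P^0:\ P\circ\phi_i^{-1}=\mu_i\text{ for all }i\in I\}.
\]
The problem is \emph{finite-KL feasible} if $KL(P^\dagger\|P^0)<\infty$ for some $P^\dagger\in\p$. In that case, the \emph{I-projection} $P^\infty$ is the minimizer of $KL(\cdot\|P^0)$ over $\p$. For convex $f:[0,\infty)\to\R$ with $f(1)=0$, we write $D_f(P\|P^0)=\int f(dP/dP^0)\,dP^0$.

Let $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$. The Hellinger distance $H(\mu,\nu)$ is the $L^2$ distance between the square roots of the densities. We use the standard inequalities
\[
\tfrac12H(\mu,\nu)^2\le\|\mu-\nu\|_\TV\le H(\mu,\nu)\le\sqrt{KL(\mu\|\nu)},
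\]
and the fact that push-forwards do not increase KL divergence.

At step $m\ge1$, an \emph{update} selects an index $i(m)$ and reweights the current measure by a nonnegative function of that QoI:
\begin{equation}\label{eq:update}
P^m=p_mP^0,\qquad p_m=p_{m-1}\cdot(\rho_m\circ\phi_{i(m)}),\qquad p_0=1.
\end{equation}
The factor $\rho_m$ is normalized so that $P^m$ is a probability measure. Write $Q_i^m=P^m\circ\phi_i^{-1}$. With $i=i(m)$, the mismatches before and after the update are
\[
\eps_m=KL(\mu_i\|Q_i^{m-1}),\qquad \delta_m=KL(\mu_i\|Q_i^m).
\]
When $\mu_i\ll Q_i^{m-1}$, let $r_m=d\mu_i/dQ_i^{m-1}$ be the ratio of the observed measure to the predicted one. The \emph{exact} DCI update takes $\rho_m=r_m$, so that $\delta_m=0$.

\section{Reweighting Steps Control the KL Divergence}\label{sec:steps}

Whenever $\log\rho_m\in L^1(\mu_{i(m)})$, define the \emph{gain} of step $m$ by $g_m=\int\log\rho_m\,d\mu_{i(m)}$. The first lemma is a form of Csisz\'ar's Pythagorean identity~\cite{Csi}.

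\begin{lemma}\label{lem:pyth}
Suppose $\log\rho_m\in L^1(\mu_{i(m)})$ for $m\le N$. If $P\in\p$ and $KL(P\|P^0)<\infty$, then
\[
KL(P\|P^N)=KL(P\|P^0)-\sum_{m\le N}g_m .
\]
\end{lemma}

\begin{proof}
Since $P\in\p$, the function $\log p_N=\sum_{m\le N}\log\rho_m\circ\phi_{i(m)}$ is $P$-integrable with integral $\sum_{m\le N}g_m$. In particular $p_N>0$ $P$-a.e., so $P\ll P^N$. Now integrate $\log(dP/dP^N)=\log(dP/dP^0)-\log p_N$ against $P$.
\end{proof}

The next lemma adapts the compactness argument of~\cite[Lemma 5.2]{JBW}. The functions $q_n$ in it need not be iterates, or even probability densities.

\begin{lemma}\label{lem:criterion}
Suppose that $\log\rho_m\in L^1(\mu_{i(m)})$ for all $m$ and that $S=\sum_mg_m$ converges. Suppose there are nonnegative $q_n\in L^1(P^0)$ such that $(q_nP^0)\circ\phi_i^{-1}\to\mu_i$ setwise for every $i\in I$ and
\[
\limsup_{n\to\infty}\int q_n\log q_n\,dP^0\le S.
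\]
Then $P^\infty$ exists and is unique, $KL(P^\infty\|P^0)=S$, and $KL(P^\infty\|P^N)=\sum_{m>N}g_m\to0$.
\end{lemma}

\begin{proof}
After finitely many terms are discarded, the entropy bound makes $(q_n)$ uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(P^0)$ to some $q\ge0$. Testing against indicators of sets $\phi_i^{-1}(A)$ shows that $\overline P=qP^0$ belongs to $\p$. The functional $q\mapsto\int q\log q\,dP^0$ is convex, and norm lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and $KL(\overline P\|P^0)\le S$.

Lemma~\ref{lem:pyth} gives $KL(P\|P^0)\ge S$ for all $P\in\p$, so $\overline P$ is a minimizer. The same lemma shows that every minimizer $P$ satisfies $KL(P\|P^N)=\sum_{m>N}g_m\to0$. Every minimizer is thus the total variation limit of $P^N$, which proves uniqueness.
\end{proof}

Finally, we bound the integral of a logarithmic density ratio against a measure that lies below the observed one. No bound on the ratio is required.

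\begin{lemma}\label{lem:psi}
Let $\mu\ll\nu$ be probability measures, $r=d\mu/d\nu$, and $\psi=2(1-r^{-1/2})$, which is defined $\mu$-a.e. Then
\begin{equation}\label{eq:psi}
\psi\le\min(\log r,2),\qquad\int\psi\,d\mu=H(\mu,\nu)^2,\qquad\|\psi\|_{L^2(\mu)}\le2H(\mu,\nu).
\end{equation}
If $\eps=KL(\mu\|\nu)<\infty$ and $h$ is measurable with $0\le h\le1$, then
\begin{equation}\label{eq:twosided}
-2\sqrt\eps\,\|1-h\|_{L^2(\mu)}\le\int h\log r\,d\mu\le\eps+2\sqrt\eps\,\|1-h\|_{L^2(\mu)}.
\end{equation}
\end{lemma}

\begin{proof}
The pointwise bound follows from $\log t\ge1-1/t$ at $t=\sqrt r$. The rest of~\eqref{eq:psi} follows from $\int\psi\,d\mu=2-2\int\sqrt r\,d\nu$ and $\int\psi^2d\mu=4\int_{\{r>0\}}(\sqrt r-1)^2d\nu$. By Cauchy--Schwarz, $a=\int(1-h)\psi\,d\mu$ satisfies $|a|\le2\sqrt\eps\,\|1-h\|_{L^2(\mu)}$. Since $h$ and $1-h$ are both nonnegative,
\[
\int h\log r\,d\mu\ge\int h\psi\,d\mu\ge-a,\qquad
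\int h\log r\,d\mu=\eps-\int(1-h)\log r\,d\mu\le\eps-a.\qedhere
\]
\end{proof}

\section{The GSIP with a Growing List of Constraints}\label{sec:growing}

Suppose that datasets arrive over time and that each remains in use once it has arrived. Divide the steps into epochs $E_n=\{t_{n-1}+1,\dots,t_n\}$, where $0=t_0<t_1<\cdots$, and let $I_n=\{i(m):m\in E_n\}$. We call the schedule \emph{nested} if
\[
I_1\subseteq I_2\subseteq\cdots\qquad\text{and}\qquad\bigcup_nI_n=I.
\]
The order within an epoch is arbitrary. It may contain repetitions and may depend on the iterates. The schedule of~\cite{JBW} is the case $I_n=\{1,\dots,k\}$ with $|E_n|=k$ and a fixed order.

The permitted growth of the epochs comes from the following lemma. For constant $k_n$ it is the device used in~\cite{BD,Jon}.

\begin{lemma}\label{lem:sequence}
Let $k_n\ge1$ be nondecreasing with $\sum_n1/(nk_n)=\infty$. Let $\ell_n\ge0$ satisfy $\sum_n\ell_n^2/k_n<\infty$, and put $L_n=\ell_1+\dots+\ell_n$. Then $\liminf_n\ell_nL_n=0$.
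\end{lemma}

\begin{proof}
Suppose $\ell_nL_n\ge c>0$ for all $n\ge n_0$. Then $L_n^2-L_{n-1}^2\ge c$, so $L_N^2\ge c(N-n_0+1)$ for $N\ge n_0$.

For $n>n_0$ we have $\ell_nL_{n-1}\ge c/2$. Indeed, if $\ell_n\le L_{n-1}$ then $L_{n-1}\ge L_n/2$, and otherwise $\ell_nL_{n-1}\ge L_{n-1}^2\ge c$. Hence
\[
\ell_n^2\ge\frac c2\,\frac{\ell_n}{L_{n-1}}\ge\frac c2\log\frac{L_n}{L_{n-1}}.
\]
Summing gives $\sum_{n\le N}\ell_n^2\ge\frac c4\log N-O(1)$. The partial sums of $\ell_n^2-c/(4n)$ are therefore at least $-B$ for some $B\ge0$. Since $1/k_n$ is nonincreasing, summation by parts gives
\[
\sum_{n\le N}\frac{\ell_n^2}{k_n}\ge\frac c4\sum_{n\le N}\frac1{nk_n}-\frac B{k_1}\longrightarrow\infty,
\]
a contradiction.
\end{proof}

\section{Convergence of the Iterative Approach}\label{sec:main}

We first explain the idea. Condition~\eqref{eq:old} amounts to applying Lemma~\ref{lem:criterion} to the iterates themselves. Their entropy is a sum of integrals of earlier logarithmic ratios against the current push-forwards. A current push-forward may be much larger than $\mu_i$ exactly where an earlier ratio is large, so these integrals are hard to bound.

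For exact updates, the pointwise minimum of the densities in an epoch avoids this difficulty. Every active constraint is satisfied by one of those densities, so every active push-forward of the minimum lies below its target. Lemma~\ref{lem:psi} then applies to all earlier steps. For inexact updates, we also include in the minimum the exact update that could have been made at each step.

\begin{theorem}\label{thm:main}
Consider updates~\eqref{eq:update} along a nested schedule, and assume the following.
\begin{itemize}
\item[(A1)] The problem is finite-KL feasible.
\item[(A2)] $|E_n|\le k_n$ for a nondecreasing sequence with $\sum_n1/(nk_n)=\infty$.
\item[(A3)] $\delta_m\le\theta\eps_m+d_m$ for all $m$, where $0\le\theta<1$, $d_m\ge0$ and $\sum_md_m<\infty$.
\end{itemize}
Then the I-projection $P^\infty$ of $P^0$ onto $\p$ exists and is unique, and
\[
KL(P^\infty\|P^N)=\sum_{m>N}(\eps_m-\delta_m)\longrightarrow0.
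\]
In particular, $P^N\to P^\infty$ in total variation.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Sum the mismatches):}
We show by induction that $\log\rho_m\in L^1(\mu_{i(m)})$ and $g_m=\eps_m-\delta_m$. Assume this for all earlier steps and put $i=i(m)$. By (A1) and Lemma~\ref{lem:pyth}, $\eps_m\le KL(P^\dagger\|P^{m-1})<\infty$. By (A3), $\delta_m<\infty$. Thus $r_m$ and $\tilde r_m=d\mu_i/dQ_i^m$ exist, and their logarithms are $\mu_i$-integrable. Since $Q_i^m=\rho_mQ_i^{m-1}$,
\begin{equation}\label{eq:factor}
r_m=\tilde r_m\rho_m\qquad Q_i^{m-1}\text{-a.e.}
\end{equation}
Taking logarithms and integrating against $\mu_i$ completes the induction.

Lemma~\ref{lem:pyth} and (A3) now give
\[
(1-\theta)\sum_m\eps_m\le KL(P^\dagger\|P^0)+\sum_md_m<\infty.
\]
Hence $\sum_m\delta_m<\infty$ too, and $S=\sum_mg_m$ converges. Put
\[
\ell_n=\sum_{m\in E_n}\big(\sqrt{\eps_m}+\sqrt{\delta_m}\big),\qquad L_n=\ell_1+\dots+\ell_n.
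\]
By Cauchy--Schwarz, $\ell_n^2\le2k_n\sum_{m\in E_n}(\eps_m+\delta_m)$. Lemma~\ref{lem:sequence} provides an infinite set $\mathcal N$ along which $\ell_nL_n\to0$. Since $\ell_n^2\le\ell_nL_n$, also $\ell_n\to0$ along $\mathcal N$.

\textbf{Step 2 (Take the minimum over an epoch):}
For $i=i(m)$, define
\[
\tilde p_m=(r_m\circ\phi_i)\,p_{m-1}=(\tilde r_m\circ\phi_i)\,p_m,
\]
where the second equality holds $P^0$-a.e.\ by~\eqref{eq:factor}. The measure $\tilde p_mP^0$ has push-forward $\mu_i$ under $\phi_i$. In $L^2(P^0)$,
\begin{align*}
\|\sqrt{\tilde p_m}-\sqrt{p_{m-1}}\|&=H(\mu_i,Q_i^{m-1})\le\sqrt{\eps_m},\\
\|\sqrt{\tilde p_m}-\sqrt{p_m}\|&=H(\mu_i,Q_i^m)\le\sqrt{\delta_m}.
\end{align*}
Let $q_n=\min_{m\in E_n}\min(p_m,\tilde p_m)$. For every $m\in E_n$ we have the pointwise bound
\[
0\le\sqrt{\tilde p_m}-\sqrt{q_n}\le\sum_{j\in E_n}\Big(\big|\sqrt{\tilde p_j}-\sqrt{p_{j-1}}\big|+\big|\sqrt{\tilde p_j}-\sqrt{p_j}\big|\Big),
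\]
so $\|\sqrt{\tilde p_m}-\sqrt{q_n}\|\le\ell_n$.

Let $i\in I_n$ and choose $m\in E_n$ with $i(m)=i$. Since $q_n\le\tilde p_m$, we can write
\[
(q_nP^0)\circ\phi_i^{-1}=h_{n,i}\,\mu_i\qquad\text{with }0\le h_{n,i}\le1.
\]
Here $h_{n,i}\circ\phi_i$ is the conditional expectation of $q_n/\tilde p_m$ given $\phi_i$ under $\tilde p_mP^0$. Jensen's inequality and the bound $1-t\le2(1-\sqrt t)$ on $[0,1]$ give
\begin{equation}\label{eq:h}
\|1-h_{n,i}\|_{L^2(\mu_i)}^2\le\int\Big(1-\frac{q_n}{\tilde p_m}\Big)^2\tilde p_m\,dP^0\le4\ell_n^2.
\end{equation}
Each $i\in I$ lies in $I_n$ for all large $n$. Hence $(q_nP^0)\circ\phi_i^{-1}\to\mu_i$ setwise along $\mathcal N$.

\textbf{Step 3 (Bound the entropy of the minimum):}
The schedule is nested, so $i(m)\in I_n$ for every $m\le t_n$. Since $q_n\le p_{t_n}$,
\begin{equation}\label{eq:entropy}
\int q_n\log q_n\,dP^0\le\int q_n\log p_{t_n}\,dP^0=\sum_{m\le t_n}\int h_{n,i(m)}\log\rho_m\,d\mu_{i(m)}.
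\end{equation}
Write $\log\rho_m=\log r_m-\log\tilde r_m$. Apply the upper bound in~\eqref{eq:twosided} to $r_m$ and the lower bound to $\tilde r_m$. By~\eqref{eq:h}, the $m$th term in~\eqref{eq:entropy} is at most $\eps_m+4\ell_n(\sqrt{\eps_m}+\sqrt{\delta_m})$. For any fixed $J\le t_n$, therefore,
\[
\int q_n\log q_n\,dP^0\le\sum_{m\le J}\int h_{n,i(m)}\log\rho_m\,d\mu_{i(m)}+\sum_{m>J}\eps_m+4\ell_nL_n.
\]

\textbf{Step 4 (Identify the limit):}
Along $\mathcal N$, each $h_{n,i}$ is bounded by $1$ and tends to $1$ in $\mu_i$-measure. By dominated convergence,
\[
\limsup_{n\in\mathcal N}\int q_n\log q_n\,dP^0\le\sum_{m\le J}g_m+\sum_{m>J}\eps_m.
\]
The right side tends to $S$ as $J\to\infty$. Lemma~\ref{lem:criterion}, applied to $(q_n)_{n\in\mathcal N}$, completes the proof.
\end{proof}

\begin{remark}
Constant $k_n$ and $\delta_m=0$ give the conclusions of~\cite[Theorem 5.1]{JBW} and~\cite[Theorem 2.2]{SE} from finite-KL feasibility alone. The proof does not use~\eqref{eq:old} and does not assert that it holds.
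\end{remark}

\begin{corollary}
Under (A1) and (A2), the iterates converge to $P^\infty$ in KL divergence for each of the following kinds of update.
\begin{itemize}
\item[(a)] Damped updates: $\rho_m=1-\omega_m+\omega_mr_m$, where $0<\omega\le\omega_m\le1$.
\item[(b)] Estimated ratios: $\rho_m\propto r_me^{\xi_m}$, where $\sum_m\|\xi_m\|_\infty^2<\infty$.
\item[(c)] Estimated observations: exact updates toward measures $\hat\mu^m\ll Q_{i(m)}^{m-1}$, where $\sum_mKL(\mu_{i(m)}\|\hat\mu^m)<\infty$.
\end{itemize}
If $I$ is finite and the indices are drawn independently from a fixed distribution with full support, then the schedule is almost surely nested and satisfies (A2).
\end{corollary}

\begin{proof}
In (a), $Q_i^m=(1-\omega_m)Q_i^{m-1}+\omega_m\mu_i$, so convexity gives $\delta_m\le(1-\omega)\eps_m$. In (b), Hoeffding's lemma gives
\[
\delta_m=\log\int e^{\xi_m}d\mu_i-\int\xi_m\,d\mu_i\le\tfrac12\|\xi_m\|_\infty^2.
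\]
In (c), $Q_i^m=\hat\mu^m$. For random indices, end each epoch as soon as it contains every index. The lengths are identically distributed with an exponential tail. By Borel--Cantelli, they are almost surely $O(\log(n+1))$.
\end{proof}

Infinitely many constraints can determine the data-generating distribution $P_{\text{DG}}$, and the iteration then recovers it.

\begin{corollary}\label{cor:DG}
Let $\Lambda=\R^p$ and $\phi_i(\lambda)=a_i\cdot\lambda$, where the $a_i$ are dense in the unit sphere. Let $\mu_i=P_{\text{DG}}\circ\phi_i^{-1}$ with $KL(P_{\text{DG}}\|P^0)<\infty$. Under (A2) and (A3), $KL(P_{\text{DG}}\|P^m)\to0$.
\end{corollary}

\begin{proof}
The characteristic function of any $P\in\p$ agrees with that of $P_{\text{DG}}$ on a dense set, so $\p=\{P_{\text{DG}}\}$.
\end{proof}

Condition (A2) forces old constraints to be revisited many times. This can be avoided by choosing constraints adaptively and capping the ratios. If the predictability bound $r_m\le C$ holds at every step, the cap below is inactive and the updates are exact. For linear QoI maps, the method is a variant of Huber's projection pursuit density approximation~\cite{Hub}. The proof follows the pattern of Jones's argument for regression~\cite{Jon}.

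\begin{theorem}\label{thm:greedy}
Let $I$ have any cardinality, assume (A1), and fix $C\ge e^2$. At step $m$, choose $i(m)$ so that
\[
H_m:=H(\mu_{i(m)},Q_{i(m)}^{m-1})\ge\tfrac12\sup_{i\in I}H(\mu_i,Q_i^{m-1}),
\]
and take $\rho_m=\min(r_m,C)/Z_m$, where $Z_m$ is the normalizing constant. Then $KL(P^\infty\|P^m)\to0$, where $P^\infty$ is the I-projection onto the solution set of the whole family.
\end{theorem}

\begin{proof}
Let $u_m=\log\min(r_m,C)$ and $\psi_m=2(1-r_m^{-1/2})$. The induction in Step 1 shows that $r_m$ exists and $u_m\in L^1(\mu_{i(m)})$. We have
\[
\psi_m\le u_m\le\min\big(\log C,\ \sqrt C\,|\psi_m|\big).
\]
The first inequality uses~\eqref{eq:psi} and $\log C\ge2$. The second uses $\log t\le\sqrt t\cdot2(1-t^{-1/2})$ at $t=\min(r_m,C)$ when $r_m\ge1$. Since $0<Z_m\le1$, we get $g_m\ge H_m^2$. Lemma~\ref{lem:pyth} then gives $\sum H_m^2\le S:=\sum g_m<\infty$.

Fix $m\le n$ and put $i=i(m)$. Since $Q_i^n\ll Q_i^m\ll\mu_i$, we can write $Q_i^n=h\mu_i$. The selection rule gives $\|\sqrt h-1\|_{L^2(\mu_i)}\le2H_{n+1}$. Pointwise,
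\[
u_m(h-1)\le2\sqrt C\,|\psi_m|\,|\sqrt h-1|+(\log C)(\sqrt h-1)^2.
\]
For $h\le1$, this follows from $-u_m\le|\psi_m|$ and $1-h\le2(1-\sqrt h)$. For $h>1$, it follows from $h-1=2(\sqrt h-1)+(\sqrt h-1)^2$. Integrating against $\mu_i$ and using~\eqref{eq:psi},
\[
\int\log\rho_m\,dQ_i^n\le g_m+8\sqrt C\,H_mH_{n+1}+4(\log C)H_{n+1}^2.
\]
Each $\log\rho_m$ is bounded above, so these integrals are defined and may be summed over $m\le n$. Since $\sum_{m\le n}H_m\le\sqrt{nS}$,
\[
KL(P^n\|P^0)\le S+8\sqrt{CS\,nH_{n+1}^2}+4(\log C)\,nH_{n+1}^2.
\]
Because $\sum H_m^2<\infty$, we have $nH_{n+1}^2\to0$ along a subsequence. Also $H(\mu_i,Q_i^n)\le2H_{n+1}\to0$ for every $i\in I$. Apply Lemma~\ref{lem:criterion} to $q_n=p_n$ along that subsequence.
\end{proof}

\section{Examples Showing Sharpness}\label{sec:examples}

We give one family of examples for each assumption of Theorem~\ref{thm:main}. Together they yield the following characterization.

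\begin{theorem}\label{thm:sharp}
Fix a convex $f:[0,\infty)\to\R$ of at most polynomial growth with $f(1)=0$, nondecreasing integers $k_n\ge2$, and numbers $d_m\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every GSIP that has a solution with $D_f(P^\dagger\|P^0)<\infty$, every nested schedule with $|E_n|\le k_n$, and all updates with $\delta_m\le d_m$, there is $P\in\p$ with $KL(P\|P^m)\to0$.
\item[(ii)] $\displaystyle\liminf_{t\to\infty}\frac{f(t)}{t\log t}>0$, $\quad\displaystyle\sum_n\frac1{nk_n}=\infty$, \quad and $\quad\displaystyle\sum_md_m<\infty$.
\end{itemize}
\end{theorem}

A convex $f$ has an affine minorant, so the limit inferior in (ii) is never negative. When it is positive, finite $D_f$ implies finite KL divergence. Thus (ii) implies (i) by Theorem~\ref{thm:main}. The converse follows from Propositions~\ref{prop:schedule}, \ref{prop:errors} and~\ref{prop:f}.

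\subsection{Gaussian QoI That Arrive Too Quickly}

\begin{proposition}\label{prop:schedule}
Let $k_n$ be nondecreasing positive integers with $\sum1/(nk_n)<\infty$. There are nondecreasing unbounded integers $k_n'\le k_n$ and a GSIP with $I=\mathbb N$ such that:
\begin{itemize}
\item[(a)] some $P^\dagger\in\p$ has $dP^\dagger/dP^0\in L^q(P^0)$ for all $q<\infty$;
\item[(b)] exact updates in the order $1,2,\dots,k_n'$ in epoch $n$ do not converge in total variation.
\end{itemize}
If $k_{2n}>k_n$ for all large $n$, one can take $k_n'=k_n$. This includes $k_n=n$ and $k_n=\lceil\log^a(n+1)\rceil$ with $a>1$.
\end{proposition}

As in~\cite{Hun,Pas,KM}, the construction carries a vector along an orthonormal sequence with little loss of norm. Here the motion comes from the phase acquired by projecting around a closed loop of complex lines, known as Pancharatnam's phase~\cite{Pan}. Occasional new constraints direct this rotation into a new plane.

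\begin{proof}
\textbf{Step 1 (Reduce to orthogonal projections):}
Let $X$ be a separable infinite-dimensional real Hilbert space, identified with $\ell^2$. Let $\gamma$ be the standard Gaussian product measure on $\Lambda=\R^{\mathbb N}$. For $x\in X$, put $\xi_x=\sum_jx_j\lambda_j\in L^2(\gamma)$ and $\gamma_x=\exp(\xi_x-\|x\|^2/2)\,\gamma$.

Given closed subspaces $M_i\subseteq X$, let $\phi_i$ list the variables $\xi_e$ for $e$ in an orthonormal basis of $M_i^\perp$, and let $\mu_i=\gamma\circ\phi_i^{-1}$. Write $x=x'+x''$ with $x'\in M_i$ and $x''\in M_i^\perp$. By independence, the conditional expectation of $d\gamma_x/d\gamma$ given $\phi_i$ is $d\gamma_{x''}/d\gamma$. The exact update therefore sends $\gamma_x$ to $\gamma_{x'}$.

With $P^0=\gamma_{x^0}$, the solution $P^\dagger=\gamma$ has a lognormal density, which gives (a). Also,
\[
H(\gamma_x,\gamma_y)^2=2-2e^{-\|x-y\|^2/8}.
\]
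It thus suffices to find $M_i$ and $x^0$ for which the successive orthogonal projections are not Cauchy in $X$.

\textbf{Step 2 (Choose the stages):}
Cauchy condensation gives $\sum_s1/k_{2^s}<\infty$, and monotonicity then gives $k_{2^s}/s\to\infty$. Unless $k_{2n}>k_n$ for all large $n$, replace $k_n$ by
\[
k_n'=\min\big(k_{2^s},\ s+\lceil k_{2^s}/2\rceil\big),\qquad2^s\le n<2^{s+1}.
\]
This sequence is nondecreasing, has $\sum1/(nk_n')<\infty$, and satisfies $k_{2n}'>k_n'$ for large $n$. We drop the prime.

For each large $s$, choose $n_s\in(4^s,2\cdot4^s]$ with $k_{n_s}>k_{n_s-1}$. Put
\[
j_s=k_{n_s},\qquad N_s=n_{s+1}-n_s\in(2\cdot4^s,7\cdot4^s),\qquad\sigma_s=\frac1{2\sqrt{N_s}}\le2^{-s}.
\]
The $j_s$ are strictly increasing, $\sum1/j_s<\infty$, and $j_s/s\to\infty$. Constraint $j_s$ is used in epoch $n$ exactly when $n\ge n_s$.

Fix a large $s_0$. Call the indices $j_s$ with $s\ge s_0$ \emph{gates}, and call all other indices \emph{ordinary}. The number $K_s$ of ordinary indices below $j_s$ is nondecreasing in $s$. For large $s_0$, it satisfies $K_s=j_s-1-(s-s_0)\ge j_s/2$.

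\textbf{Step 3 (Define the subspaces):}
Let $X=\bigoplus_{s\ge s_0-1}X_s$, where $X_{s_0-1}=\R x^0$ and $X_s=\R e_s\oplus W_s$ for $s\ge s_0$. The vectors $x^0$ and $e_s$ have norm one, and $W_s$ is a copy of $\C^2$ regarded as a real Hilbert space. In $W_s$, put
\[
z_{s,l}=\big(\sqrt{1-\sigma_s},\ \sqrt{\sigma_s}\,e^{-2\pi\mathrm il/K_s}\big),\qquad a_s=z_{s,0}=z_{s,K_s},\qquad b_s=\mathrm ia_s.
\]
To the $l$th ordinary index assign the subspace $X_{s_0-1}\oplus\bigoplus_{s\ge s_0}(\R e_s\oplus W_{s,l})$, where $W_{s,l}=\C z_{s,l}$ if $l\le K_s$ and $W_{s,l}=W_s$ otherwise.

Set $v_{s_0-1}=x^0$. For $s\ge s_0$, define the orthonormal pair
\[
u_s=\sqrt{1-\sigma_s}\,v_{s-1}+\sqrt{\sigma_s}\,a_s,\qquad v_s=\sqrt{1-\sigma_s}\,e_s+\sqrt{\sigma_s}\,b_s.
\]
Then $v_s\in X_s$ and $\|u_s-v_{s-1}\|\le\sqrt{2\sigma_s}$. To the gate $j_s$ assign
\[
G_s=\operatorname{span}(u_s,v_s)\oplus\bigoplus_{t>s}X_t.
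\]
These subspaces decrease, because $u_{s+1},v_{s+1}\in\R v_s\oplus X_{s+1}$.

\textbf{Step 4 (Compute one epoch):}
The projection onto $G_s$ is the identity on $\bigoplus_{t>s}X_t$. An ordinary projection with index above $j_s$ is the identity on $\bigoplus_{t\le s}X_t$. Both preserve these two complementary subspaces, so they commute. All gates can therefore be moved to the end of an epoch. For $n_s\le n<n_{s+1}$, epoch $n$ thus acts as the product $U$ of its ordinary projections followed by the projection onto $G_s$.

For $s_0\le t\le s$, the map $U$ fixes $x^0$ and $e_t$, and takes $\C a_t$ once around the loop $\C z_{t,1},\dots,\C z_{t,K_t}$. Each complex inner product $\langle z_{t,l-1},z_{t,l}\rangle$ equals $1+w_t$, where $w_t=\sigma_t(e^{2\pi\mathrm i/K_t}-1)$. Hence $U$ acts on $\C a_t$ as multiplication by
\[
(1+w_t)^{K_t}=:1-\alpha_t+\mathrm i\beta_t,\qquad\alpha_t,\beta_t\in\R.
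\]
Below, $c$ denotes absolute constants and $\eta_t=\sigma_t+1/j_t$. We have $K_t|w_t|\le2\pi\sigma_t$ and $|K_tw_t-2\pi\mathrm i\sigma_t|\le2\pi^2\sigma_t/K_t$. The binomial expansion gives $|(1+w_t)^{K_t}-1-K_tw_t|\le c\sigma_t^2$, so
\begin{equation}\label{eq:phase}
|\alpha_t|+|\beta_t-2\pi\sigma_t|\le c\,\sigma_t\eta_t.
\end{equation}
The map $U$ preserves $X_{s-1}\oplus X_s$, so the epoch maps $\operatorname{span}(u_s,v_s)$ into itself. Taking inner products, its matrix in the basis $(u_s,v_s)$ is
\[
A_s=\begin{pmatrix}1-\sigma_s\alpha_s-(1-\sigma_s)\sigma_{s-1}\alpha_{s-1}&-\sigma_s\beta_s\\ \sigma_s\beta_s&1-\sigma_s\alpha_s\end{pmatrix},
\]
with the convention $\alpha_{s_0-1}=0$. Let $O_s$ be the rotation through the angle $2\pi\sigma_s^2=\pi/(2N_s)$. By~\eqref{eq:phase} and $N_s\le14N_{s-1}$,
\[
\|A_s-O_s\|\le c(\eta_s+\eta_{s-1})/N_s.
\]
Both matrices are contractions and $O_s^{N_s}u_s=v_s$. Therefore $\|A_s^{N_s}u_s-v_s\|\le c(\eta_s+\eta_{s-1})$.

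\textbf{Step 5 (Sum the errors):}
Let $y_s$ be the iterate at the end of epoch $n_{s+1}-1$. Ordinary projections fix $x^0$, so $y_{s_0-1}=v_{s_0-1}$. Since every projection is a contraction,
\[
\|y_s-v_s\|\le\|y_{s-1}-v_{s-1}\|+\sqrt{2\sigma_s}+c(\eta_s+\eta_{s-1}).
\]
The added terms are summable and do not depend on $s_0$. For large $s_0$ we obtain $\|y_s-v_s\|\le1/2$ for all $s$. The $v_s$ are orthonormal, so $\|y_{s+1}-y_s\|\ge\sqrt2-1$ for all $s$.
\end{proof}

\begin{remark}
Every atomless standard probability space is isomorphic, up to null sets, to the unit interval, and each data space above admits a Borel embedding in $\R$. The example can therefore be realized with $\Lambda=[0,1]$, uniform $P^0$, and scalar Borel QoI maps.
\end{remark}

\subsection{Errors That Are Not Summable}

\begin{proposition}\label{prop:errors}
Let $d_m\ge0$ with $\sum d_m=\infty$. There is a GSIP with two constraints and $\p=\{P^0\}$, and there are alternating updates with $\delta_m\le d_m$, such that $\limsup_mKL(P^0\|P^m)=\infty$.
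\end{proposition}

\begin{proof}
The sum of $d_m$ diverges over the odd steps or over the even steps. List the steps of such a class as $m_1<m_2<\cdots$. Choose increasing integers $n_B>B$ with $\sum_{B<b\le n_B}d_{m_b}\ge B$. Put $w_b=2^{-b}/n_b$ for $b\ge2$, and choose $w_1$ so that $\sum_bw_b=1$.

Let $\Lambda$ consist of blocks $b\ge1$, each with four points $1,2,3,4$ of $P^0$-mass $w_b/4$. One QoI records the block and the \emph{row}, $\{1,2\}$ or $\{3,4\}$. The other records the block and the \emph{column}, $\{1\}$, $\{2,3\}$ or $\{4\}$. The observed measures are the push-forwards of $P^0$. They determine every point mass, so $\p=\{P^0\}$.

Update rows at the steps $m_b$ and columns at the other steps. All updates are exact, except that step $m_b$ changes the relative masses in block $b$, which are still uniform, to
\[
\Big(\frac\tau2,\frac\tau2,\frac{1-\tau}2,\frac{1-\tau}2\Big),\qquad\tau=\tfrac12e^{-2d_{m_b}/w_b}.
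\]
Total block masses never change, and $\delta_{m_b}=\frac{w_b}2\log\frac1{4\tau(1-\tau)}\le d_{m_b}$.

After the next column update, block $b$ has relative masses $(\frac14,y,\frac12-y,\frac14)$ with $y=\tau/2$. Each later pair of updates preserves this form and multiplies $y/(\frac12-y)$ by $(\frac34-y)/(\frac14+y)\le3$. It therefore multiplies $y$ by at most $3$. For $n\ge b$, the contribution of block $b$ to $KL(P^0\|P^{m_n+1})$ is thus
\[
\frac{w_b}4\Big(\log\frac1{4y}+\log\frac1{2-4y}\Big)\ge\frac{d_{m_b}}2-nw_b.
\]
Every block contributes a nonnegative amount. Taking $n=n_B$ and summing over $B<b\le n_B$ gives $KL(P^0\|P^{m_n+1})\ge B/2-1$.
\end{proof}

\subsection{Solutions of Infinite Entropy}

The geometry of the last example is the irrational rotation used by Ambrosio and Pratelli~\cite{AP} in optimal transport.

\begin{proposition}\label{prop:f}
Let $f:[0,\infty)\to\R$ be convex with $f(1)=0$ and $\liminf_{t\to\infty}f(t)/(t\log t)=0$. There is a GSIP with two constraints such that some solution has $D_f(P^\dagger\|P^0)<\infty$, the set $\p$ is a nondegenerate segment, and every element of $\p$ is a total variation cluster point of the exact alternating iterates.
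\end{proposition}

\begin{proof}
\textbf{Step 1 (Describe the problem):}
Let $\mathbb T=\R/\mathbb Z$, let $\alpha$ be irrational, and let $\Lambda=\mathbb T\times\{0,1\}$. Put $\phi_1(x,j)=x$ and $\phi_2(x,j)=x+j\alpha$, and let both observed measures be uniform. A density $(\pi_0,\pi_1)$ satisfies the constraints exactly when
\[
\pi_0(x)+\pi_1(x)=\pi_0(x)+\pi_1(x-\alpha)=1\quad\text{a.e.}
\]
By ergodicity of the rotation, the solutions are the measures $P_\tau$ with constant densities $(1-\tau,\tau)$, $0\le\tau\le1$.

For a pair $u=(u_0,u_1)$ of finite nonnegative measurable functions on $\mathbb T$, let $P^0[u]$ have density $e^{-u_j}/Z$, and let $P^m[u]$ be its iterates. If $u$ is bounded, then
\[
KL(P_\tau\|P^0[u])=\tau\log\tau+(1-\tau)\log(1-\tau)+(1-\tau)\!\int\!u_0+\tau\!\int\!u_1+\log Z.
\]
Theorem~\ref{thm:main} then gives $P^m[u]\to P_\tau$, where $\log\frac\tau{1-\tau}=\int(u_0-u_1)$.

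The two updates divide $\pi_j(x)$ by $\pi_0(x)+\pi_1(x)$ and by $\pi_0(x+j\alpha)+\pi_1(x+(j-1)\alpha)$, respectively. For $m\ge1$, the density of $P^m[u]$ is therefore at most $1$. Since $Z$ cancels in the first update, its value at $x$ depends only on the values $u(x+l\alpha)$ with $|l|\le m$. Consequently, if $u=u'$ outside $A\subseteq\mathbb T$, then
\begin{equation}\label{eq:local}
\|P^m[u]-P^m[u']\|_\TV\le(2m+1)|A|.
\end{equation}

\textbf{Step 2 (Construct the initial measure):}
Choose $\tau_s\in(0,1)$, $s\ge1$, with every point of $[0,1]$ as a subsequential limit. Start from $u^0=0$ and $m_0=0$. Given a bounded $u^{s-1}$ and $m_{s-1}$, put
\[
c_s=\log\frac{\tau_s}{1-\tau_s}-\int(u_0^{s-1}-u_1^{s-1}).
\]
By the assumption on $f$, we can choose $T_s\ge2$ so that $a_s=|c_s|/\log T_s$ satisfies
\[
a_s\le\frac{2^{-s-1}}{2m_{s-1}+1},\qquad\frac{a_s\max(f(T_s),0)}{T_s}\le2^{-s}.
\]
The intervals $A_s=[2^{-s},2^{-s}+a_s)$ are disjoint. Obtain $u^s$ by adding $(\log T_s)\mathbf 1_{A_s}$ to $u_0^{s-1}$ if $c_s\ge0$, and to $u_1^{s-1}$ otherwise. By Step 1, there is $m_s>m_{s-1}$ with $\|P^{m_s}[u^s]-P_{\tau_s}\|_\TV\le2^{-s}$.

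Let $u=\lim_su^s$ and $P^0=P^0[u]$. By~\eqref{eq:local},
\[
\|P^{m_s}-P_{\tau_s}\|_\TV\le2^{-s}+(2m_s+1)\sum_{t>s}a_t\le2^{1-s},
\]
which proves the claim about cluster points.

\textbf{Step 3 (Bound the divergence):}
At each $x$, one of $u_0(x)$ and $u_1(x)$ is zero, so $1\le Z\le2$. The set modified at stage $s$ has $P^0$-mass at most $a_s/T_s$, and on it $dP_{1/2}/dP^0=ZT_s/2\in[1,T_s]$. Outside these sets the derivative is $Z/2$. By convexity, $f\le\max(f(T_s),0)$ on $[1,T_s]$. Hence $D_f(P_{1/2}\|P^0)\le|f(Z/2)|+1$.
\end{proof}

Although these iterates have no limit, they do satisfy the constraints on average. This holds in general. For $I=\{1,\dots,k\}$, define the residual $\Delta(P)=\max_i\|P\circ\phi_i^{-1}-\mu_i\|_\TV$.

\begin{proposition}\label{prop:mean}
Suppose the exact cyclic updates are well defined, as they are whenever $\p\ne\emptyset$. Then
\[
\frac1N\sum_{m\le N}\Delta(P^m)\to0\qquad\text{if and only if}\qquad\inf_{P\ll P^0}\Delta(P)=0.
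\]
\end{proposition}

\begin{proof}
If $P\in\p$ and $P\ll P^{m-1}$, then $r_m$ exists and $r_m\circ\phi_{i(m)}>0$ $P$-a.e., so $P\ll P^m$. Thus the updates are well defined when $\p\ne\emptyset$, as noted in~\cite[Lemma 2.1]{SE}. The ``only if'' part holds because $P^m\ll P^0$.

Conversely, fix $\eta>0$ and choose $P\ll P^0$ with $\Delta(P)<\eta/k$. Let $P_i=P\circ\phi_i^{-1}$ and $a_i=d(\mu_i\wedge P_i)/dP_i$. Then $0\le a_i\le1$ and $\int(1-a_i)\,dP_i\le\Delta(P)$. For large $B$, the measure
\[
R=\min\Big(B,\ \frac{dP}{dP^0}\prod_ia_i\circ\phi_i\Big)P^0
\]
has mass at least $1-\eta$ and satisfies $R\circ\phi_i^{-1}\le\mu_i$ for all $i$.

Put $\psi_m=2(1-r_m^{-1/2})$ and $H_m=H(\mu_{i(m)},Q_{i(m)}^{m-1})=H(P^m,P^{m-1})$. Since $\psi_m\le2$, \eqref{eq:psi} gives $\int\psi_m\circ\phi_{i(m)}\,dR\ge H_m^2-2\eta$. Also $\sum_{m\le N}\psi_m\circ\phi_{i(m)}\le\log p_N\le p_N$ holds $R$-a.e., and $\int p_N\,dR\le B$. Hence
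\[
\sum_{m\le N}H_m^2\le B+2\eta N.
\]
As $\eta$ is arbitrary, the averages of $H_m^2$, and therefore of $H_m$, tend to zero. Each constraint is fitted once in any $k$ consecutive steps, so $\Delta(P^m)\le H_{m-k+1}+\dots+H_m$ for $m\ge k$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

Iterative DCI converges to the exact I-projection when constraints keep arriving, when their order changes, and when the updates are only approximate. Theorem~\ref{thm:sharp} gives the precise limits of this guarantee in terms of the divergence of a solution, the growth of the epochs, and the error tolerances. Greedy selection with capped ratios removes the need for epochs. Three questions are not settled here.

\begin{itemize}
\item \textbf{A Fixed Number of Constraints:} Proposition~\ref{prop:schedule} uses infinitely many constraints, and we do not claim that (A2) is necessary for a fixed finite list. Some restriction is needed already for three constraints, since Step 1 of that proof transfers the divergent product of three orthogonal projections in~\cite{KM} to iterative DCI.
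\item \textbf{Larger Errors:} Proposition~\ref{prop:errors} rules out KL convergence only. Total variation convergence may tolerate some errors that are not summable. Errors that do not decay, such as those from a fixed sample, also lie outside Theorem~\ref{thm:main}.
\item \textbf{Greedy Selection without a Cap:} Theorem~\ref{thm:greedy} does not decide whether exact greedy updates converge for an infinite family when the ratios are unbounded.
\end{itemize}

\end{document}
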